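# When the Roughness Penalty Does Not Smooth: Regularized Regression Versus Regularized Components in Functional PCR and PLS

Claude

*Autonomous unpublished manuscript*

A roughness penalty can enter principal component regression (PCR) or partial least squares (PLS) through the components or through the regression on them. Reiss and Ogden (2007) favored the regression, on empirical grounds. For Gaussian signals and errors and in-sample prediction loss, we show that this choice can forfeit the benefit of smoothness.

Suppose the roughness of the $n$ signals is spread over at least $n^{3/2}$ effective dimensions, as for Brownian or noisy signals on a fine grid. Then, for every coefficient function and every tuning, regularized regression nearly coincides with a fit that ignores the ordering of the predictors. In that regime, with oracle tuning and bounded response variance, regularized-components PCR has at most five times the risk of regularized-regression PCR, plus $O(1/n)$.

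The reverse gap is polynomial. For Brownian signals on at least $(1+\varepsilon)n$ grid points, a difference penalty of order at least two, and a constant coefficient function, the rates are $n^{-1}$ and $n^{-3/4}$. Over a Sobolev ball of order $m$ and all covariances with eigenvalues at most $j^{-\alpha}$, $\alpha>1$, regularized regression on components of positive variance has worst-case rate $n^{-b/(b+1)}$ with $b=\max(\alpha,2m)$, even with the best dyadic knots. Regularized components attain $b=\alpha+2m$.

KEY WORDS: Effective rank; Functional linear model; Lower bound; Roughness penalty; Signal regression.

## 1. INTRODUCTION

In signal regression, $n$ scalar responses are related to $n$ curves through a coefficient function $\omega$. Once $\omega$ is expanded in $K$ basis functions, the model reads
$$y=X\beta+e,\tag{1}$$
where $X$ is $n\times K$. Two kinds of structure make the problem tractable. The signals vary mainly in a few directions, and $\omega$ is smooth.

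Component methods exploit the first kind (Hall and Horowitz 2007). They give the same fit however the predictors are ordered, so they cannot use smoothness. Penalized splines exploit the second kind (Marx and Eilers 1999; Crambes, Kneip, and Sarda 2009). Cai and Yuan (2012) showed that the roughness penalty is rate optimal for prediction whether or not it is aligned with the covariance, and pointed out that principal components can be an inefficient basis for $\omega$.

Reiss and Ogden (2007) combined the two approaches in two ways and set out to learn which is better. Regularized-components PCR, $\mathrm{FPCR}_C$, regresses on the smoothed components of Silverman (1996). The regularized-regression methods, $\mathrm{FPCR}_R$ and $\mathrm{FPLS}_R$, keep the ordinary components and penalize the roughness of the fitted function. Their simulations favored regularized regression, and they expected it to suit images, where $K\gg n$. Their theory holds $K$ fixed and assumes that $\beta$ lies in the span of finitely many population components. It does not say whether the penalty lets these methods profit from smoothness.

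We give three answers, for Gaussian data and in-sample prediction loss. First, if the signals are sufficiently rough, the penalty drops out. Every regularized-regression fit is then close to a permutation-invariant one, and $\mathrm{FPCR}_C$ is never much worse than $\mathrm{FPCR}_R$. Second, we prove a lower bound for each individual coefficient function that holds under any tuning. For Brownian signals it reveals a change of rate at $K/n=1$. Third, we find the exact worst-case rate of regularized regression on components of positive variance. It earns the larger of the exponents offered by the two kinds of structure, while regularized components earn their sum.

Several ingredients are borrowed. High-dimensional Gram matrices are close to multiples of the identity (Hall, Marron, and Neeman 2005; Bartlett et al. 2020). Lower bounds based on symmetry, or on confinement to the span of the data, appear in Ng (2004) and Warmuth and Vishwanathan (2005). Dhillon et al. (2013) showed that PCR is within a factor of 4 of ridge regression, and Kim et al. (2026) compared PCR with all monotone spectral filters. Those comparisons concern filters that commute with the sample covariance, which a roughness penalty need not do. Our upper bounds are of a familiar type (see also Gupta, Sivananthan, and Sriperumbudur 2025). The new results are the equivalence theorem, its corollary, and the lower bounds.

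Section 2 defines the methods and Section 3 treats rough signals. Section 4 identifies a penalty that survives truncation. Section 5 compares rates, and Section 6 discusses the results and their limits. Proofs are in the Appendix.

## 2. BUILDING BLOCKS

### 2.1 Model and Loss

In (1), the rows of $X$ are independent $N(0,\Gamma)$ vectors, $e\sim N(0,\sigma^2I)$ is independent of $X$, $\sigma>0$, and $n\ge2$. Our $X$ is the matrix $XB$ of Reiss and Ogden. We omit the intercept, because centering Gaussian data amounts to deleting one observation after rotating the rows.

Write $f=X\beta$ and $v=\operatorname{var}(y_1)$. The loss of a vector of fitted values is their prediction criterion,
$$L(\hat f)=n^{-1}\|\hat f-f\|^2 .$$
Roughness is measured by $\|P\beta\|^2$, where $P$ is any matrix with $K$ columns. For a method that is linear in $y$, the *oracle risk* is $R=E\inf E(L\mid X)$, with the infimum over its tuning parameters.

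Matrix norms are operator norms. The positive constants $c$ and $C$ may change from line to line. In Theorems 1 and 2, Corollary 1, and Proposition 1 they are universal.

### 2.2 Two Places for the Penalty

The *penalized B-spline expansion* (PBSE) minimizes
$$\|y-Xb\|^2+\lambda\|Pb\|^2\tag{2}$$
over $b\in\mathbb R^K$.

*Regularized regression* minimizes (2) over a subspace. For $\mathrm{FPCR}_R$ this is the span of $V_A$, the first $A$ right singular vectors of $X$. For $\mathrm{FPLS}_R$ it is the span of the first $A$ PLS weight vectors, which is the span of $(X^TX)^kX^Ty$ for $0\le k<A$ (Helland 1988). Throughout, $0\le A\le\operatorname{rank}X$, so only components of positive variance are used. If $X$ has rank $K$, then $\mathrm{FPCR}_R$ with $A=K$ is PBSE.

The *regularized-components* method $\mathrm{FPCR}_C$, with Silverman's orthogonality convention, is ordinary $A$-component PCR with design matrix $X(I+\lambda P^TP)^{-1/2}$.

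### 2.3 Two Gram Matrices

Both regularized-regression subspaces lie in the row space of $X$, so we may write $b=X^Ta$. Put
$$G=XX^T,\qquad N=XP^TPX^T .$$
The fit is $\hat f=G\hat a$, where $\hat a$ minimizes
$$\|y-Ga\|^2+\lambda\,a^TNa\tag{3}$$
over a subspace $\mathcal U$ of the range of $G$. For PCR, $\mathcal U$ is spanned by the first $A$ eigenvectors of $G$. For PLS, it is the projection of $\operatorname{span}(y,Gy,\dots,G^{A-1}y)$ on the range of $G$.

In both cases $\mathcal U$ depends only on $(G,y)$, which is unchanged when the predictors are permuted. The ordering of the predictors therefore enters only through $N$.

## 3. REGULARIZED REGRESSION WITH ROUGH SIGNALS

### 3.1 The Penalty Drops Out

Let $S=P\Gamma P^T$, assumed nonzero, and define
$$\tau=\operatorname{tr}S,\qquad r=\tau/\|S\|.$$
Thus $\tau$ is the expected roughness of a signal, and $r$ is the effective number of dimensions over which that roughness is spread.

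For example, let $P$ take differences of a fixed order $m\ge1$ on a grid of $K$ points. For Brownian motion, $r\ge 4^{1-m}(K-m)$. For a curve $s$ with $E\int (s')^2<\infty$, observed with independent white noise of any fixed positive variance, $r$ is also of order $K$ as $K\to\infty$.

Define the *order-blind fit* $\hat f^\circ$ by replacing $N$ with $\tau I$ in (3), keeping $\mathcal U$ and $\lambda$. As $\lambda$ varies, this gives a family of fits that does not involve $P$. For PCR and PLS the family is invariant under permutations of the predictors.

**Theorem 1.** *For all $n,K,\Gamma,P,\beta$ and $0<\epsilon\le1$,*
$$E\sup_{\mathcal U,\lambda}\Big\{n^{-1}\|\hat f-\hat f^\circ\|^2-\epsilon L(\hat f)\Big\}\le Cv\Big(\frac{n^2}{\epsilon r^2}+\frac{\sqrt n}{r}\Big).$$
*The supremum is over all subspaces of the range of $G$ and all $\lambda\ge0$.*

The supremum is inside the expectation. The theorem therefore covers $\mathrm{FPCR}_R$ and $\mathrm{FPLS}_R$ with tuning parameters chosen by cross-validation, restricted maximum likelihood, or any other rule. If $r\ge n^{3/2}$, the right side is $O(v/n)$ for fixed $\epsilon$.

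For PCR, $\hat f^\circ$ multiplies the $j$th retained coefficient by
$$g_j^2/(g_j^2+\lambda\tau),\tag{4}$$
where $g_1\ge g_2\ge\cdots$ are the eigenvalues of $G$. Each component is shrunk according to its variance alone. This yields a comparison of the two versions of functional PCR.

**Corollary 1.** *For all $n,K,\Gamma,P,\beta$,*
$$R(\mathrm{FPCR}_C)\le R(\mathrm{PCR})\le5\,R(\mathrm{FPCR}_R)+Cv\Big(\frac{n^2}{r^2}+\frac{\sqrt n}{r}\Big).$$
*Also $R(\mathrm{FPCR}_C)\le4R(\mathrm{PBSE})$.*

### 3.2 A Lower Bound for Each Coefficient Function

Theorem 1 is informative only when $K\gg n$. The next result can apply for smaller $K$.

Let $\gamma_1\ge\gamma_2\ge\cdots$ and $\phi_1,\phi_2,\dots$ be the eigenvalues and eigenvectors of $\Gamma$, and put $\theta_j=\gamma_j^{1/2}\phi_j^T\beta$. Call an index set $\mathcal J$ *weak* if
$$|\mathcal J|\le n/16\quad\text{and}\quad\theta_j^2\le\sigma^2/(64n)\ \text{ for all }j\in\mathcal J .$$
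With $\Pi_{\mathcal J}$ the projection on the corresponding eigenvectors, put
$$W_{\mathcal J}=\sum_{j\in\mathcal J}\theta_j^2,\qquad s_{\mathcal J}=\|P\Gamma^{1/2}\Pi_{\mathcal J}\|^2 .$$

A *family* consists of the $\mathrm{FPCR}_R$ fits, the $\mathrm{FPLS}_R$ fits, or both, with $A$ in a given range and all $\lambda\ge0$. It has *roughness floor* $\nu>0$ if, with probability at least $.9$, $a^TNa\ge\nu\|a\|^2$ for every $a$ in each of its subspaces $\mathcal U$.

**Theorem 2.** *If a family has roughness floor $\nu$, then for every $\beta$ and every weak set $\mathcal J$,*
$$E\inf L(\hat f)\ge cW_{\mathcal J}-Cv\Big\{\frac{\log n}{n}+\Big(\frac{ns_{\mathcal J}}{\nu}\Big)^2\Big\},$$
*where the infimum is over the family.*

Here $W_{\mathcal J}$ is signal carried by components that are individually below the noise level. Smoothness is useful because it can tie many such components together. When the floor is high, regularized regression loses a fixed fraction of this signal, however smooth $\beta$ may be.

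The floor comes from the signals themselves. Let $T(k)$ be the sum of the eigenvalues of $S$ after the largest $k$ are removed.

**Proposition 1.** *There are universal constants $c_1,C_1$ such that the following hold for $n\ge200$, whenever the stated floor is positive.*

*(a) The family of all $\mathrm{FPCR}_R$ and $\mathrm{FPLS}_R$ fits has floor $c_1T(C_1n)$.*

*(b) Suppose that $A_0\le n/16$, $A_0<k\le n$, and*
$$\gamma_{k+1}+k^{-1}\sum_{j>k}\gamma_j\le c_1\gamma_{A_0}.$$
*Then the family of $\mathrm{FPCR}_R$ fits with $A\le A_0$ has floor $c_1T(C_1k)$.*

Part (b) does not need $K>n$. It says that leading sample components inherit roughness from the trailing population components.

## 4. A PENALTY THAT SURVIVES TRUNCATION

Given coefficients $\zeta$ on the first $A$ components, $\mathrm{FPCR}_R$ charges $\|PV_A\zeta\|^2$. But the projection of a smooth function on those components need not be smooth. Smoothness of $\beta$ controls only
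$$\min\{\|Pb\|^2:\ V_A^Tb=\zeta\}.\tag{5}$$
In mixed-model terms, $\mathrm{FPCR}_R$ conditions on the discarded coefficients being zero, whereas (5) integrates them out.

Using (5) amounts to minimizing (2) with $XV_AV_A^T$ in place of $X$. This is the structure of the *penalized functional regression* (PFR) of Goldsmith et al. (2011). The least-rough extension in (5) also appears in Hansen, Sekii, and Shibahashi (1992).

Let $\Pi_A$ project on the first $A$ eigenvectors of $G$, and let $\mathrm{df}_\lambda$ be the trace of the PBSE hat matrix.

**Proposition 2.** *For every $X,\beta,A$ and $\lambda>0$, the PFR fit satisfies*
$$nE(L\mid X)\le\|(I-\Pi_A)f\|^2+\lambda\|P\beta\|^2+\sigma^2\min(A,\mathrm{df}_\lambda).$$

With this penalty, truncation adds only the bias of PCR to the usual bound for PBSE.

## 5. COMPARISON OF RATES

In this section $\sigma$ is fixed and $n\to\infty$. Constants may depend on the fixed parameters of each theorem.

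### 5.1 Brownian Signals

Let the signals have entries $K^{-1/2}B(k/K)$, $k=1,\dots,K$, where $B$ is standard Brownian motion. Let $\beta_k=K^{-1/2}\omega(k/K)$, and let $P$ be the difference matrix of order $m\ge2$.

**Theorem 3.** *Let $\omega\equiv1$ and $K\ge n^{2/3}$. There is $c_2>0$ such that, with $A_0=\lfloor c_2\min(K,n)\rfloor$,*
$$E\inf L(\hat f)\asymp n^{-3/4}$$
*for each of the following families:*

*(a) the $\mathrm{FPCR}_R$ fits with $A\le A_0$;*

*(b) all $\mathrm{FPCR}_R$ and $\mathrm{FPLS}_R$ fits together, provided $K\ge(1+\varepsilon)n$ for a fixed $\varepsilon>0$.*

*Unpenalized PCR attains this rate. In contrast, PBSE, $\mathrm{FPCR}_C$, and PFR with $A_0$ components have oracle risk $O(1/n)$.*

For $K\le n$, $\mathrm{FPCR}_R$ can attain the rate $1/n$ by keeping every component. Refining the grid from $n$ to $(1+\varepsilon)n$ points thus changes its best rate from $n^{-1}$ to $n^{-3/4}$. The familiar advice that $K$ hardly matters once it is large fails for this method.

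### 5.2 The Maximum Versus the Sum

Since a large basis can hurt, one might tune $K$ as well. We now allow this.

Let the signals $x_i$ be independent centered Gaussian elements of $L^2[0,1]$ with a common covariance, and let $y=f+e$ with $f_i=\int x_i\omega$. Fix $\alpha>1$ and an integer $m\ge1$. Let $\mathcal C$ be the class of models with covariance eigenvalues $\gamma_j\le j^{-\alpha}$ and
$$\int\omega^2+\int(\omega^{(m)})^2\le1 .$$
Let $\mathcal S_l$ be the splines of a fixed degree, at least $m$, with simple knots at the multiples of $2^{-l}$. At level $l$, $X$ contains the inner products of the signals with an $L^2$-orthonormal basis of $\mathcal S_l$. The penalty is the integrated squared $m$th derivative.

**Theorem 4.** *(a) With $b=\max(\alpha,2m)$,*
$$\sup_{\mathcal C}E\inf L(\hat f)\asymp n^{-b/(b+1)},$$
*where the infimum is over all levels $l$ and all $\mathrm{FPCR}_R$ and $\mathrm{FPLS}_R$ fits with $A\le\operatorname{rank}X$. Unpenalized PCR at a suitable level attains this rate.*

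*(b) At any level with $2^{2ml}\ge n$, $\mathrm{FPCR}_C$ and PFR, with tuning depending only on $(n,\alpha,m)$, satisfy*
$$\sup_{\mathcal C}EL(\hat f)\le Cn^{-(\alpha+2m)/(\alpha+2m+1)} .$$

The rate in (b) is the one known to be minimax for out-of-sample prediction when covariance and penalty are aligned (Cai and Yuan 2012). Part (a) says that, in the worst case, regularized regression does only as well as the better of unpenalized PCR and unpenalized regression splines.

## 6. DISCUSSION

### 6.1 Relation to the Empirical Findings

The simulations of Reiss and Ogden with spectra used 40 interior knots and 60 or 100 signals. Our theorems leave room for constant-factor advantages of the size they report. The results fit two of their observations: $\mathrm{FPCR}_R$ needed many components for the smooth coefficient function, and it did well with few components for the bumpy one.

Formula (4) suggests a different explanation of the method's successes with rough signals. It is the posterior mean under a Gaussian prior whose covariance, on the retained components, is proportional to $X^TX$. That prior says that $\omega$ resembles the signals, which can be a good assumption. When the aim is to use smoothness, our results favor $\mathrm{FPCR}_C$ or the penalty (5).

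### 6.2 Limits of the Results

We have treated Gaussian data and in-sample loss, and make no claim about the error in estimating $\omega$. Corollary 1 concerns PCR only. For $\mathrm{FPLS}_R$ we have the equivalence and the lower bounds. Theorem 3 leaves open the transition when $K/n\to1$ and more than $A_0$ components are kept.

The covariance used for the lower bound in Theorem 4 has finite rank and depends on $n$. Some restriction of this kind is unavoidable when $K$ can be tuned, because $\mathrm{FPCR}_R$ includes PBSE whenever $X$ has rank $K$. Theorem 3 shows that the loss also occurs for one fixed, nondegenerate process.

## APPENDIX: PROOFS

### A.1 Gaussian Bounds

Suppose that $Y$ has $d$ independent $N(0,\Sigma)$ rows. Bernstein's inequality and a net of the unit sphere (Vershynin 2018, Secs. 2.8 and 4.4) give, with probability at least $1-2e^{-u}$,
$$\|YY^T-(\operatorname{tr}\Sigma)I\|\le C\Big\{\sqrt{(d+u)\|\Sigma\|\operatorname{tr}\Sigma}+(d+u)\|\Sigma\|\Big\}.\tag{A.1}$$
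Applying this to $X$ with its first $A$ population components removed gives
$$Eg_{A+1}\le C\Big(n\gamma_{A+1}+\sum_{j>A}\gamma_j\Big).\tag{A.2}$$

For $k\le d$, with probability at least $1-2e^{-u^2/2}$, the singular values of a $d\times k$ standard normal matrix lie between
$$\sqrt d-\sqrt k-u\quad\text{and}\quad\sqrt d+\sqrt k+u\tag{A.3}$$
(Davidson and Szarek 2001).

We write $X=\sum_j\gamma_j^{1/2}z_j\phi_j^T$, where $Z=(z_1,z_2,\dots)$ is standard normal. Then $f=Z\theta$.

### A.2 Three Lemmas

**Lemma 1.** *Let $\hat f$ and $\hat f^\circ$ be the fits from (3) with the same $\mathcal U$ and $\lambda$ and with nonnegative definite matrices $N$ and $N^\circ$. Suppose that on $\mathcal U$ one of the seminorms $\|a\|_N=(a^TNa)^{1/2}$ and $\|a\|_{N^\circ}$ lies between $1-\delta$ and $1+\delta$ times the other. Then, for $0<\epsilon\le1$,*
$$\|\hat f-\hat f^\circ\|^2\le\epsilon\|\hat f-f\|^2+32\epsilon^{-1}\delta^4(\|f\|^2+\|e\|^2)+3\delta^2|f^Te| .$$

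*Proof.* The normal equations give $\hat f^T(y-\hat f)=\lambda\|\hat a\|_N^2\ge0$, and similarly for $\hat f^\circ$. Both fits therefore lie in the ball with diameter $[0,y]$, so they are at most $\|y\|$ apart. This settles the case $\delta>1/2$.

Let $\delta\le1/2$ and $d=\hat a^\circ-\hat a$. Subtracting the two normal equations in the direction $d$ gives
$$\|Gd\|^2+\lambda\|d\|_{N^\circ}^2=\lambda\,\hat a^T(N-N^\circ)d\le3\delta\lambda\|\hat a\|_N\|d\|_{N^\circ}.$$
For the inequality, diagonalize the two forms simultaneously on $\mathcal U$ and use $|t-1/t|\le3\delta$ for $|t-1|\le\delta$. Completing the square yields
$$\|Gd\|^2\le\tfrac94\delta^2\,\hat f^T(y-\hat f).$$
With $D=\hat f-f$,
$$\hat f^T(y-\hat f)=f^Te+D^T(e-f)-\|D\|^2\le|f^Te|+\|D\|\,\|e-f\| .$$
The result follows from $xz\le\epsilon x^2+z^2/(4\epsilon)$. ∎

**Lemma 2.** *For any nonnegative definite $N^\circ$, consider the fits of a family with $N^\circ$ in place of $N$. There is a list of at most $M=(2n+1)(n+1)$ vectors, depending only on $(G,N^\circ,y)$, such that each fit is within $\|y\|/\sqrt n$ of the list.*

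*Proof.* There are at most $2n+1$ subspaces. On each, $G$ is injective, so the penalty is a quadratic form in the fitted values. In an orthonormal eigenbasis $(w_k)$ of this form, with eigenvalues $q_k$, the fit is
$$\sum_k(1+\lambda q_k)^{-1}(w_k^Ty)w_k .$$
As $\lambda$ varies, this traces a curve of length at most $\sum_k|w_k^Ty|\le\sqrt n\|y\|$. Take $n+1$ points equally spaced in arc length. ∎

**Lemma 3.** *Let $n\ge200$, let $y=Z\theta+e$, and let $\mathcal J$ be weak. Let $H(Z)$ be unchanged by sign changes of the columns in $\mathcal J$, and let $\mathcal L(H,y)$ be a list of at most $M$ vectors, where $M\ge4$. If $w=nW_{\mathcal J}/\sigma^2\ge\log M$, then with probability at least $3/4$,*
$$\operatorname{dist}(Z\theta,\mathcal L)^2>nW_{\mathcal J}/16 .$$

*Proof.* Form $\theta^s$ by giving the coordinates in $\mathcal J$ independent random signs $s$. Changing the corresponding signs in $Z$ preserves $H$ and the law of $Z$. We may therefore replace $\theta$ by $\theta^s$ without changing the probability in question.

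By (A.3), with probability at least $.99$ the singular values of $Z_{\mathcal J}$ lie in $[\sqrt n/2,\,3\sqrt n/2]$. Condition on such a $Z$.

Fix $u\in\mathbb R^n$, and let $\hat\theta$ be the least squares coefficient of $u-Z_{\mathcal J^c}\theta_{\mathcal J^c}$ on $Z_{\mathcal J}$. With the convention $\operatorname{sign}0=1$,
$$\|u-Z\theta^s\|^2\ge\frac n4\sum_{j\in\mathcal J}\theta_j^2\,1\{\operatorname{sign}\theta^s_j\ne\operatorname{sign}\hat\theta_j\}.$$
The sum has independent terms and mean $W_{\mathcal J}/2$. By Hoeffding's inequality, it is at most $W_{\mathcal J}/4$ with probability at most
$$\exp\Big\{-W_{\mathcal J}^2\Big/\Big(8\sum_{\mathcal J}\theta_j^4\Big)\Big\}\le e^{-8w}.$$

If $s$ and $y$ were independent, the event $\operatorname{dist}(Z\theta^s,\mathcal L)^2\le nW_{\mathcal J}/16$ would thus have probability at most $Me^{-8w}$. Their conditional mutual information is at most $E_s\|Z_{\mathcal J}\theta^s_{\mathcal J}\|^2/(2\sigma^2)\le9w/8$. By data processing for relative entropy (Fano's argument), the event has conditional probability at most
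$$\frac{9w/8+\log2}{8w-\log M}\le\frac{9/8+1/2}{7}<.24 .\qquad∎$$

### A.3 Proofs of Theorem 1 and Corollary 1

If $r<n$, the theorem follows from $\|\hat f-\hat f^\circ\|\le\|y\|$. Otherwise put $\delta=\|N/\tau-I\|$. Lemma 1 applies with $N^\circ=\tau I$, simultaneously for all $\mathcal U$ and $\lambda$.

By (A.1), $E\delta^8\le C(n/r)^4$. Also $E(\|f\|^2+\|e\|^2)^2\le Cn^2v^2$ and $E(f^Te)^2\le nv^2$. The Cauchy–Schwarz inequality now gives the theorem.

For the corollary we use the argument of Dhillon et al. (2013). In the eigenbasis of $G$, a fit with decreasing shrinkage factors $h_j\in[0,1]$ has
$$nE(L\mid X)=\sum_j\{(1-h_j)^2f_j^2+\sigma^2h_j^2\}.$$
This is at least one quarter of the corresponding quantity for the PCR fit that keeps the components with $h_j\ge1/2$. Apply this to (4), and use
$$L(\hat f^\circ)\le\tfrac98L(\hat f)+9n^{-1}\|\hat f-\hat f^\circ\|^2$$
together with Theorem 1 for $\epsilon=1/72$. This gives the bound on $R(\mathrm{PCR})$. PCR is $\mathrm{FPCR}_C$ with $\lambda=0$, which gives the first inequality.

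The same factor of 4 compares $\mathrm{FPCR}_C$ with the fit having penalty $\mu\|b\|^2+\lambda\|Pb\|^2$, since that fit is ridge regression with design $X\{I+(\lambda/\mu)P^TP\}^{-1/2}$. As $\mu\downarrow0$, its hat matrix converges to that of PBSE. ∎

### A.4 Proof of Theorem 2

Since $W_{\mathcal J}\le v$, we may assume that $n\ge200$ and $nW_{\mathcal J}/\sigma^2\ge\log M$, with $M$ as in Lemma 2. Otherwise the bound is trivial for large $C$.

Let $X^\circ=X(I-\Pi_{\mathcal J})$ and $N^\circ=X^\circ P^TPX^{\circ T}$. The pair $H=(G,N^\circ)$ is unchanged by sign changes of the columns of $Z_{\mathcal J}$. By the triangle inequality,
$$\big|\,\|a\|_N-\|a\|_{N^\circ}\big|\le s_{\mathcal J}^{1/2}\|Z_{\mathcal J}\|\,\|a\| .$$
When the floor holds and $\|Z_{\mathcal J}\|\le3\sqrt n/2$, Lemma 1 therefore applies to the whole family with $\delta^2=9ns_{\mathcal J}/(4\nu)$.

These two events and the conclusion of Lemma 3, for the list of Lemma 2, hold together with probability above $1/2$. On their intersection, Lemma 1 with $\epsilon=1$ gives
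$$\begin{aligned}
\frac{nW_{\mathcal J}}{16}&\le2\inf\|\hat f^\circ-f\|^2+\frac{2\|y\|^2}n\\
&\le8n\inf L(\hat f)+C\Big\{\delta^4(\|f\|^2+\|e\|^2)+\delta^2|f^Te|+\frac{\|y\|^2}n\Big\}.
\end{aligned}$$
The last expression is nonnegative everywhere. Take its expectation, divide by $n$, and use $\delta^2/\sqrt n\le\delta^4+1/n$. ∎

### A.5 Proof of Proposition 1

We first record a reduction. Suppose that $Y$ has independent $N(0,\Sigma)$ rows, and fix $d\le n$ and a large integer constant $C_0$. Multiplying $Y$ on the right by a contraction, we can cap the eigenvalues of $\Sigma$ at the $(C_0d)$th largest. Call the result $\tilde Y$ and its row covariance $\tilde\Sigma$.

Then $t=\operatorname{tr}\tilde\Sigma$ is at least the sum of the eigenvalues of $\Sigma$ beyond the first $C_0d$, and $\|\tilde\Sigma\|\le t/(C_0d)$. Take any $d$-dimensional subspace of $\mathbb R^n$ independent of $Y$. By (A.1), each of the following holds with probability at least $.99$:
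$$\|\tilde Y^Ta\|\ge\tfrac12\sqrt t\,\|a\|\ \text{ on that subspace},\qquad\|\tilde Y\|^2\le Ctn/d.\tag{A.4}$$
Part (a) follows with $Y=XP^T$ and $d=n$.

For (b), let $X_{>}$ be $X$ with its first $k$ population components removed. Let $Q$ project on $\operatorname{span}(z_1,\dots,z_k)$, and let $O$ project on the orthogonal complement of $P\phi_1,\dots,P\phi_k$. Then
$$Y=XP^TO=X_{>}P^TO$$
is independent of $Q$. Apply (A.4) with $d=k$ and the range of $Q$. By interlacing for $OSO$, we have $t\ge T((C_0+1)k)$.

Put $\ell=\gamma_{k+1}+k^{-1}\sum_{j>k}\gamma_j$. By (A.1) and (A.3), each of the following holds with probability at least $.99$:
$$\|X_{>}\|^2\le Cn\ell,\qquad\|QX_{>}\|^2\le Ck\ell,\qquad g_{A_0}\ge n\gamma_{A_0}/4 .$$
Let $U$ contain the first $A_0$ eigenvectors of $G$, and put $\Delta=(I-Q)U$. The eigenvector equation gives
$$\Delta\operatorname{diag}(g_1,\dots,g_{A_0})=(I-Q)X_{>}X_{>}^T(QU+\Delta).$$
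Hence
$$\|\Delta\|\le C(\ell/\gamma_{A_0})\big(\sqrt{k/n}+\|\Delta\|\big).$$
For small $c_1$, this implies $\|\Delta\|\le Cc_1\sqrt{k/n}$.

For a unit vector $a$ in the range of $U$, decreasing $c_1$ if necessary, we conclude that
$$\|a\|_N\ge\|\tilde Y^Ta\|\ge\tfrac12\sqrt t\,(1-\|\Delta\|)-C\sqrt{tn/k}\,\|\Delta\|\ge\tfrac14\sqrt t .\qquad∎$$

### A.6 Proof of Proposition 2

The PFR hat matrix $H$ is symmetric, with $0\preceq H\preceq\Pi_A$. Thus
$$nE(L\mid X)=\|(I-\Pi_A)f\|^2+\|(\Pi_A-H)f\|^2+\sigma^2\operatorname{tr}H^2 .$$
For the noiseless response $\Pi_Af=XV_AV_A^T\beta$, the PFR criterion equals $\lambda\|P\beta\|^2$ at $b=\beta$. This bounds the second term.

For the third, $\operatorname{tr}H^2\le\operatorname{tr}H\le A$. Moreover, for positive definite $\Omega$,
$$\operatorname{tr}\{F(F+\Omega)^{-1}\}=K-\operatorname{tr}\{\Omega(F+\Omega)^{-1}\}$$
increases with $F\succeq0$, and truncation decreases $X^TX$. Taking $\Omega=\lambda P^TP+\mu I$ and $\mu\downarrow0$ gives $\operatorname{tr}H\le\mathrm{df}_\lambda$. ∎

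### A.7 Proof of Theorem 3

Here $\Gamma_{kl}=\min(k,l)/K^2$. With $t_j=(2j-1)\pi/(2K+1)$,
$$\phi_j(k)=\frac{2\sin(kt_j)}{\sqrt{2K+1}},\qquad\gamma_j=\frac1{4K^2\sin^2(t_j/2)},\qquad\phi_j^T\beta=\frac{\cot(t_j/2)}{\sqrt{K(2K+1)}} .$$
So $\gamma_j\asymp j^{-2}$ and $\theta_j^2\le Cj^{-4}$ for all $j$, while $\theta_j^2\asymp j^{-4}$ for $j\le K/2$. Also $v\le1+\sigma^2$.

*The weak set.* Let $J$ be the integer part of a large constant times $n^{1/4}$, and let $\mathcal J=\{J+1,\dots,2J\}$. This set is weak, and $W_{\mathcal J}\asymp n^{-3/4}$. Extend the $\phi_j$ to sequences of period $4K+2$. Parseval's identity gives $\|Pb\|^2\le4t_{2J}^{2m}\|b\|^2$ on their span for $j\in\mathcal J$. Hence
$$s_{\mathcal J}\le CJ^{-2}(J/K)^{2m}\le CJ^2/K^4 .$$

*The floor.* The matrix $K^2S$ is a principal submatrix, of order $K-m$, of the circulant matrix of order $K-1$ with eigenvalues $\{2\sin(\pi k/(K-1))\}^{2m-2}$. By interlacing, for each $\rho<1$ and large $K$, at least $\rho K$ eigenvalues of $S$ exceed $c_\rho K^{-2}$.

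For (a), use Proposition 1(b) with $k$ a small multiple of $\min(K,n)$, so that $C_1k\le K/4$. Its hypothesis holds when $c_2$ is small enough, and it gives a floor $\nu\ge c/K$.

For (b), project the rows of $XP^T$ on the first $k=\lfloor K/(1+\varepsilon/2)\rfloor$ eigenvectors of $S$. Since $\sqrt k-\sqrt n\ge c\sqrt K$, (A.3) again gives $\nu\ge c/K$, now on all of $\mathbb R^n$.

In both cases
$$ns_{\mathcal J}/\nu\le CnJ^2/K^3\le Cn^{-1/2}.$$
Theorem 2 gives the lower bound.

*The PCR upper bound.* Use $J$ components, and let $X_{>}$ be $X$ with its first $J$ population components removed. Outside an event of probability $Ce^{-cn}$, whose contribution is negligible,
$$g_{J+1}\le\|X_{>}\|^2\le Cn\gamma_J,$$
and the smallest singular value of $(z_1,\dots,z_J)$ is at least $\sqrt n/2$. These facts imply
$$b^T\Gamma b\le C\big(n^{-1}\|Xb\|^2+\gamma_J\|b\|^2\big)\quad\text{for all }b,$$
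and therefore $\|\Gamma^{1/2}(I-V_JV_J^T)\|^2\le C\gamma_J$.

The projection of $\beta$ on $\phi_1,\dots,\phi_J$ equals $\Gamma^{1/2}u$ with $\|u\|^2\le CJ$. It contributes at most $Cn^{-1}g_{J+1}\gamma_JJ\le CJ^{-3}$ to the squared bias. The rest of $\beta$ contributes at most $C\sum_{j>J}\theta_j^2\le CJ^{-3}$ in expectation. The variance is $\sigma^2J/n$, so the risk is $O(n^{-3/4})$.

*The other methods.* We have $P\beta=0$, and $\mathrm{df}_\lambda$ tends to a limit of at most $m$ as $\lambda\to\infty$. Thus $R(\mathrm{PBSE})\le m\sigma^2/n$, and Corollary 1 covers $\mathrm{FPCR}_C$. For PFR, Proposition 2 adds the term
$$n^{-1}Eg_{A_0+1}\|\beta\|^2\le CA_0^{-2}=O(n^{-4/3}),$$
by (A.2). ∎

### A.8 Proof of Theorem 4

We use standard properties of splines (Schumaker 2007). The spaces $\mathcal S_l$ are nested, have dimension of order $2^l$, and satisfy $\|u^{(m)}\|\le C2^{ml}\|u\|$ for $u\in\mathcal S_l$. Each $\omega$ in the Sobolev ball has an approximant $\omega_l\in\mathcal S_l$ with bounded Sobolev norm and $\|\omega-\omega_l\|\le C2^{-ml}$.

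By the min–max principle, the $i$th smallest eigenvalue of the penalty on $\mathcal S_l$ is of order $i^{2m}$ for $i>m$, uniformly in $l$. The upper bound comes from the coarser spline spaces, and the lower bound from the full Sobolev space.

*Construction for the lower bound.* Choose $l_0$ with $K=\dim\mathcal S_{l_0}\asymp n^{1/(b+1)}$. Take a unit function $\psi\in\mathcal S_{l_0}$ orthogonal to $\mathcal S_{l_0-1}$.

Consider the functions in $\mathcal S_{l_0}$ that are orthogonal to $1$ and $\psi$ in $L^2$, and to $\psi$ in the penalty form. They form a space of dimension $d\ge K-3$. Let $u_1,\dots,u_d$ be an orthonormal eigenbasis of the penalty on this space, with eigenvalues $p_1\le\dots\le p_d$. By interlacing, for $J=\lfloor cK\rfloor$ with $c$ small,
$$p_J\le\bar p:=p_{d-J+1}/2 .$$

Let $v_1$ be a unit combination of $1$ and $u_d$ with roughness $\bar p$. Its squared inner product with $1$ is $1-\bar p/p_d\ge1/2$. For $2\le i\le J$, let $v_i$ be a unit combination of $u_i$ and $u_{d+1-i}$ with roughness $\bar p$.

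The functions $\psi,v_1,\dots,v_J$ are orthogonal in both forms. On $\mathcal V=\operatorname{span}(v_1,\dots,v_J)$, the penalty is exactly $\bar p$ times the squared $L^2$ norm. Define
$$\Gamma=\psi\otimes\psi+\gamma\,\Pi_{\mathcal V},\qquad\gamma=\min\Big\{(J+1)^{-\alpha},\frac{\sigma^2J}{64n}\Big\},\qquad\omega=\tfrac12(1+cK^{-m}\psi).$$
For small $c$ this model belongs to $\mathcal C$, and $\gamma\asymp n^{-b/(b+1)}$.

As eigenfunctions of $\Gamma$ in $\mathcal V$, choose an orthonormal basis in which $\Pi_{\mathcal V}\omega$ has equal coordinates. Their indices form a weak set $\mathcal J$ with $W_{\mathcal J}\ge\gamma/8$.

*Levels $l\ge l_0$.* The Gram matrices do not depend on $l$:
$$G=z_\psi z_\psi^T+\gamma Z_{\mathcal J}Z_{\mathcal J}^T,\qquad N=\|\psi^{(m)}\|^2z_\psi z_\psi^T+\bar p\gamma Z_{\mathcal J}Z_{\mathcal J}^T .$$
Both are unchanged by sign changes in $\mathcal J$. Apply Lemmas 2 and 3 with $N^\circ=N$. Since $nW_{\mathcal J}\asymp J\gg\log n$ and $\|y\|^2/n=O_p(1)$, all fits at these levels have loss at least $c\gamma$, with probability at least $3/4-o(1)$.

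*Levels $l<l_0$.* Here $\psi$ is orthogonal to $\mathcal S_l$, so every fit lies in the span of $Z_{\mathcal J}$. The squared distance of $f$ from that span is $\langle\omega,\psi\rangle^2$ times a $\chi^2_{n-J}$ variable. With probability tending to 1, all fits at these levels therefore have loss at least
$$cK^{-2m}\ge cn^{-b/(b+1)}.$$
Together, the two cases prove the lower bound.

*Upper bounds.* Every fit below is a linear contraction in $y$. Replacing $\omega$ by $\omega_l$ therefore costs at most a constant factor and an additive $C2^{-2ml}$. Whenever a stated $A$ exceeds the rank, use all components.

If $2m\ge\alpha$, least squares with $2^l\asymp n^{1/(2m+1)}$ has risk $O(n^{-2m/(2m+1)})$. If $\alpha>2m$, take $2^{2ml}\ge n$. The squared bias of PCR is at most $g_{A+1}\|\beta\|^2/n$, so (A.2) bounds its risk by $C(A^{-\alpha}+A/n)$. Choosing $A\asymp n^{1/(\alpha+1)}$ completes (a).

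For (b), put $q=\alpha+2m$ and $J=\lceil n^{1/(q+1)}\rceil$. The product inequality for singular values shows that the row covariances of $X(I+P^TP)^{-1/2}$ and $XP^+$ have $j$th eigenvalue at most $Cj^{-q}$. Here $P^+$ is the Moore–Penrose inverse.

The preceding PCR bound, applied to the first of these designs, shows that $\mathrm{FPCR}_C$ with $\lambda=1$ and $A=J$ has risk at most $C(J^{-q}+J/n)$.

For PFR, take $A=\lceil n^{1/\alpha}\rceil$ and $\lambda=nJ^{-q}$. Let $d_1\ge d_2\ge\cdots$ be the singular values of $XP^+$. The null space of the penalty has dimension $m$, so
$$E\,\mathrm{df}_\lambda\le m+J+\lambda^{-1}E\sum_{i>J}d_i^2\le m+J+Cn\lambda^{-1}\sum_{j>J}j^{-q}\le CJ .$$
Proposition 2 and (A.2) now bound the risk by $C(n^{-1}+J^{-q}+J/n)$. ∎
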